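# The Price of Decentralization in Best-of-Both-Worlds Bandit Games with a Leader-Follower Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ players who act in turn, see the actions of their predecessors, and share one bandit reward. A central controller can have $O(\sqrt T)$ pseudo-regret against adaptive adversaries and, at the same time, $O(H\log T)$ pseudo-regret on stochastic rewards, where $H$ is the sum of the inverse gaps of the $K$ joint actions. We ask whether the players can do the same. They cannot: any adversarial guarantee $O(T^\alpha)$ with $\alpha<1$ forces stochastic pseudo-regret $\Omega(\sqrt m\,H\log T)$ on some instance. Conversely, we give a decentralized algorithm with adversarial pseudo-regret $O(\sqrt{KT\log K})$ and asymptotic stochastic pseudo-regret $O(m^6\log K\cdot H\log T)$. For action sets of bounded size, the price of decentralization is therefore polynomial in the number of players.

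## 1 Introduction

In a team with a leader-follower hierarchy, information travels in one direction. A follower sees what the leader did, whereas the leader learns about the follower only through the reward. Östman, Gattami and Gillblad (2023) model such teams by a directed acyclic graph (DAG) with a joint bandit reward. They build their players from Tsallis-INF and measure the cost of decentralization on a clique by comparing worst-case upper bounds.[^1]

Tsallis-INF is a *best-of-both-worlds* algorithm. Without knowing the type of rewards, it attains both the minimax adversarial rate and the gap-dependent logarithmic stochastic rate (Zimmert and Seldin, 2021). Earlier algorithms of this kind test a stochastic hypothesis and switch when it fails (Bubeck and Slivkins, 2012; Auer and Chiang, 2016). It is natural to ask how much of this double guarantee survives decentralization.

If only stochastic rewards matter, nothing is lost. Since the reward is common, all players can simulate one deterministic centralized algorithm (Chang, Jafarnia-Jahromi and Jain, 2022; see also Feng et al., 2026). Kao, Wei and Subramanian (2022) obtain logarithmic regret with a hierarchy of optimistic learners. For adversarial rewards, Hou (2024) studies multi-stage systems in which only the visited nodes receive feedback, and Gan (2026) dispenses with shared randomness in a collision model with an oblivious adversary.

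A leader can also be viewed as corralling its followers (Agarwal et al., 2017). The closest gap-dependent bounds of this type are those of Arora, Marinov and Mohri (2021). They charge every action of a suboptimal base learner at the gap of that learner's best action. In a hierarchy, this can exceed the centralized bound by a factor exponential in the number of players. We know of no earlier best-of-both-worlds algorithm for this game that avoids such a factor, and of no lower bound separating it from the centralized problem.

**Contributions:** We prove that the double guarantee has a price that grows with the number of players, whatever strategies they use (Theorem 3.4). We also prove that the price is at most polylogarithmic in the number of joint actions (Theorems 3.2 and 3.3). Both results rest on one mechanism: followers send evidence upstream by deliberately playing badly in rounds where they are unlikely to be called.

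[^1]: We do not rely on those bounds. The two-player proof groups rounds by a maximizing action of the leader, whereas each copy of the follower is run on the rounds where its action is actually played.

## 2 Problem formulation

We consider one clique of $m\ge2$ players. Player $i$ has $A_i\ge2$ actions, and $K=\prod_iA_i$, so $m\le\log_2K$. In round $t\in[T]$:

1. the environment fixes a reward function $r_t$ from joint actions to $[0,1]$;
2. players $1,\dots,m$ act in order, each seeing the actions of the earlier ones;
3. all players observe $r_t(\mathbf a(t))$, where $\mathbf a(t)$ is the joint action.

The players know $T$ and the action sets. They agree on strategies beforehand and randomize privately. By Kuhn's theorem, we may regard a strategy as a map from a player's observations to a distribution over her actions. The joint pseudo-regret is
$$R(T)=\max_a\mathbb E\sum_{t=1}^T\big(r_t(a)-r_t(\mathbf a(t))\big).$$

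Rewards are *adversarial* if $r_t$ may depend on the strategies, the past, and the environment's own randomness. They are *stochastic* if the $r_t$ are i.i.d. with a unique best joint action $a^\star$. In that case, $\Delta_a$ is the gap in mean between $a^\star$ and $a$, and
$$H=\sum_{a\ne a^\star}1/\Delta_a .$$
The rate $H\log T$ is optimal up to constants for Bernoulli means in $[1/4,3/4]$ (Lai and Robbins, 1985).

We define the *price* of the game as
$$\Pi=\inf\ \sup\ \limsup_{T\to\infty}\frac{R(T)}{H\log T}.$$
The supremum is over stochastic instances. The infimum is over families of strategies, indexed by $T$, with adversarial pseudo-regret $O(\sqrt T)$. For a central controller, the same quantity is bounded by an absolute constant (Zimmert and Seldin, 2021, Th. 1).

A *node* $u$ is a prefix of a joint action, and $|u|$ is its length, or depth. Joint actions are leaves, and $\emptyset$ is the root. We write $u\preceq v$ if $u$ is a prefix of $v$, and $K_u$ for the number of leaves below $u$. There are fewer than $2K_u$ nodes below $u$.

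Let $p_t(u)$ be the probability, given the past, that $u$ is played in round $t$. Let $\ell_t(u)$ be the mean of $1-r_t$ when the players continue from $u$ with their current distributions. For stochastic rewards, let $g_t(u)$ be the corresponding mean gap. The expectation $\mathbb E_t$ conditions on the past and on $r_t$.

Player $j$ observes everything that players $1,\dots,j-1$ observe. She can therefore compute their states, and hence $p_t(u)$ for all $|u|\le j$.

## 3 Analysis of the joint pseudo-regret

Two players already show the difficulty. Suppose that a suboptimal action of the leader, a "row", has $B\le1/\Delta$ entries. One entry has gap $\Delta$ and the others have constant gaps. A central controller visits the row about $1/\Delta^2$ times per doubling of time. If all entries had gap $\Delta$, it would need $B/\Delta^2$ visits to notice that one of them had become optimal. Only the follower knows which case holds, and an adversary can imitate any rewards by which she might tell the leader.

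The remedy is a message that is harmless when forged. In a known fraction $\psi\approx\Delta\sqrt B$ of the rounds, the leader multiplies the probability of the row by $\psi$, and the follower plays her worst action if called. This costs about $\psi^2/\Delta^2=B$. To imitate it, an adversary must lower the row in all of these rounds, whether or not it is played. The team then gains $\psi$ per round on the row, and with that lead $B/\psi^2=1/\Delta^2$ visits suffice.

We first need a decentralized adversarial learner whose regret may differ between leaves. Algorithm 1 combines the multi-scale weights of Bubeck et al. (2019) with bonuses of the kind used for corralling by Foster et al. (2020) and Dann, Wei and Zimmert (2023).

> **Algorithm 1** (learner below a node $w$)
>
> The input is a rate $\eta_v>0$ for each $v\succ w$. Put $X_v=2\sum_{v'\succ v}\eta_{v'}$. Let $q(v)$ be the probability of moving to $v$ from its parent.
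>
> 1. In each group of siblings, with largest rate $\eta_{\max}$, set $q(v)=\eta_v/(A_{|v|}\eta_{\max})$. Give the remaining mass to a sibling of rate $\eta_{\max}$.
> 2. After round $t$, call $u$ *active* if $X_{u'}<p_t(u')$ for all $w\preceq u'\preceq u$. With $\beta(v)=\min\{1,X_v/p_t(v)\}$, update the children $v$ of each active node by
> $$\tilde\ell(v)=\frac{\ell_t(\mathbf a(t))\mathbf 1\{v\preceq\mathbf a(t)\}}{p_t(v)}+1-\beta(v),\qquad q(v)\leftarrow q(v)e^{-\eta_v(\tilde\ell(v)+\nu)},$$
> where $\nu$ normalizes the group of siblings.

**Theorem 3.1 (Pseudo-regret below a node).** *Let $\gamma$ be the ratio of the largest rate to the smallest. For each leaf $a\succeq w$ there is a nonnegative function $\Psi$ of the state of Algorithm 1, with initial value at most $\sum_{w\prec v\preceq a}(1+\log(\gamma A_{|v|}))/\eta_v$, such that whenever $p_t(w)>0$,*
$$\ell_t(w)-\ell_t(a)\le X_w/p_t(w)+\mathbb E_t[\Psi_t-\Psi_{t+1}].$$

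*Proof.* Let $w\prec v\preceq a$, let $u$ be the parent of $v$, and let $v'$ range over the children of $u$. Define
$$\Psi^v(q)=\frac{\log(1/q(v))}{\eta_v}+\sum_{v'}\frac{q(v')}{\eta_{v'}}-\frac1{\eta_{\max}},\qquad \Psi=\sum_{w\prec v\preceq a}\Psi^v .$$
Each $\Psi^v$ is nonnegative on the simplex, and step 1 gives the initial bound.

Suppose that $u$ is active, and let $q^+$ be the updated distribution. The normalization changes $\Psi^v$ by $\nu+\sum_{v'}q^+(v')(1-e^{\eta_{v'}\nu})/\eta_{v'}\le0$. Since $\tilde\ell\ge0$, the whole update changes it by at most
$$\tilde\ell(v)-\sum_{v'}q(v')\tilde\ell(v')+\tfrac12\sum_{v'}\eta_{v'}q(v')\tilde\ell(v')^2 .$$
We have $\mathbb E_t\tilde\ell(v')=\ell_t(v')+1-\beta(v')$ and $\mathbb E_t\tilde\ell(v')^2\le4/p_t(v')$. Also, $q(v')\beta(v')\le X_{v'}/p_t(u)$ and $\sum_{v'}(X_{v'}+2\eta_{v'})=X_u$. Hence the expected change is at most
$$\big(\ell_t(v)-\beta(v)\big)-\big(\ell_t(u)-\beta(u)\big).$$
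Sum this along the path from $w$ to $a$. The sum stops either at $a$, where $\beta=0$, or at the first inactive node, where $\ell_t-\beta\le0\le\ell_t(a)$. The remaining $\Psi^v$ do not change. ∎

Next, we construct the sampling schedule. Suppose that we have a candidate leaf $a^\circ$ and gap estimates $\delta_a\in(0,1]$ for $a\neq a^\circ$. Let $\mathcal U_i$ contain the nodes that first differ from $a^\circ$ in coordinate $i$. For a node $u$ in some $\mathcal U_i$, let $\delta_u$ and $G_u$ be the smallest and largest $\delta_a$ below $u$, and let $\bar a(u)$ be a leaf attaining $G_u$. Put
$$N_u=\sum_{a\succeq u}\delta_a^{-2},\qquad\varphi_u=\sqrt{K_u/N_u},\qquad k_u=\lceil G_u/\varphi_u\rceil,\qquad P=m\max_uk_u .$$
Then $\delta_u\le\varphi_u\le\min\{G_u,\sqrt K\delta_u\}$ and $k_u\le2G_u/\varphi_u$.

Call such a node $u$ *marked* at step $s$ if $s\equiv|u|\pmod{mk_u}$. Nodes marked at the same step have equal depth. If the leaf $a$ has no marked prefix, let $\lambda_s(a)=\delta_a^{-2}$. If its prefix $u$ is marked, let
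$$\lambda_s(a)=\frac1{k_u\delta_a^2}+\frac1{\delta_a}+\frac{N_u}{k_u}\mathbf 1\{a=\bar a(u)\}.$$
We call the last term the *surplus* of $u$, and we set $\lambda_s(u)=\sum_{a\succeq u}\lambda_s(a)$. The schedule has three properties.

- **(S1)** We have $\lambda_s(u)\ge1/\delta_u$. Apart from the surplus of a proper prefix of $u$, we have $\lambda_s(u)\le3N_u$.
- **(S2)** If $u$ is marked, then $\bar a(u)$ carries at least a quarter of $\lambda_s(u)$.
- **(S3)** Over any $n$ consecutive steps, $\sum_s1/\lambda_s(u)\le(2n+P)/N_u$.

Property (S1) is immediate. Property (S2) follows from $\sum_{a\succeq u}1/\delta_a\le N_u\varphi_u\le2N_u/k_u$. For a leaf $a$, the sum in (S3) is at most
$$\delta_a^2\Big(n+\sum_{v}k_v\Big(\frac n{mk_v}+1\Big)\Big)\le\delta_a^2(2n+P),$$
where $v$ ranges over the prefixes of $a$ that can be marked. The general case follows from the Cauchy-Schwarz inequality $N_u^2/\lambda_s(u)\le\sum_{a\succeq u}\delta_a^{-4}/\lambda_s(a)$.

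For a leaf $a\in\mathcal U_i$ and $i\le f\le m$, let
$$D_a(f)=\min\{\varphi_v:v\preceq a,\ |v|\ge f\}.$$
This is nondecreasing in $f$. It lies in $[\delta_u,\varphi_u]$, where $u$ is the prefix of $a$ of depth $f$.

Fix a leaf $a'$ that differs from $a^\circ$ only in the last coordinate, and write $\delta'=\delta_{a'}$. The parameters are
$$\theta=\frac1{400m^2},\qquad\kappa=\frac{3m\log K}\theta,\qquad\Gamma=10^8m^6\log K,$$
$$L_0=\lceil T^{1/3}\rceil,\qquad J=\lceil T^{1/5}\rceil,\qquad M=\lceil30\log T\rceil .$$
Finally, define
$$d_t(u)=\ell_t(\mathbf a(t))\Big(\frac{\mathbf 1\{u\preceq\mathbf a(t)\}}{p_t(u)}-1\Big).$$
Then $d_t(u)\ge-1$ and $\mathbb E_td_t(u)=\ell_t(u)-\ell_t(\emptyset)$.

Algorithm 2 starts with action elimination (Even-Dar, Mannor and Mansour, 2006). As in Auer and Chiang (2016), it then uses accumulated negative regret to pay for sparse testing.

> **Algorithm 2** (strategy of the team)
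>
> **1. Elimination.** In phase $j=1,2,\dots$, play each surviving leaf $\lceil8\cdot4^j\log T\rceil$ times in a fixed order. Eliminate $a$, and set $\delta_a=2^{-j}$, if its average in this phase trails the best by more than $2^{1-j}$. The last survivor is $a^\circ$. If this takes more than $T^{1/10}$ rounds, go to step 3 with $w=\emptyset$.
>
> **2. Audits.** Run audits $1,\dots,m$ in parallel. Probability that they do not assign goes to $a^\circ$. Audit $i$ has its own variables $L$ and $F$, initially $L_0$ and $m$, and repeats the following.
>
> **(a) Epoch.** Set $f\leftarrow F$. For steps $s=1,\dots,L$:
> - Play each $u\in\mathcal U_i$ with $|u|\le f$ with probability $p_t(u)=\Gamma\lambda_s(u)/L$.
> - Below each such node of depth $f$, run Algorithm 1 with $\eta_v=\kappa/(L\min_{a\succeq v}D_a(f))$. Restart it at the start of the epoch and whenever $f$ changes.
> - A node $u\in\mathcal U_i$ with $|u|\le f$ raises an *alarm* if some interval $I$ of steps of this epoch satisfies $\sum_Id_t(u)<|I|\varphi_u/(16m)-\theta L\delta_u$.
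> - If there are alarms, let $j$ be their least depth. If $j=i$, the epoch *fails* at once. Otherwise set $f\leftarrow j-1$.
>
> **(b) Report.** If the epoch has not failed, use up to $J$ pairs of rounds. During them, audits $i,\dots,m$ assign no probability and audits $i+1,\dots,m$ are paused. If $f<m$, player $m$ replaces $a^\circ$ by $a'$ in the second round of each pair. For each pair, add (first reward $-$ second reward $-\,\delta'/2$) to a running sum. The epoch *fails* as soon as the sum exceeds $6/\delta'$. Otherwise it *succeeds*.
>
> **(c) Update.** On success, set $L\leftarrow2L$ and $F\leftarrow f$. On failure, set $L\leftarrow\max\{L/2,L_0\}$.
>
> **3. Fallback.** When audit $i$ has finished $M$ epochs, close audits $i,\dots,m$ and let $w$ be the prefix of $a^\circ$ of depth $i-1$. Below $w$, run Algorithm 1 with all rates equal to $\sqrt{\log K/(K_wT)}$. This overrides reports and earlier fallbacks below $w$.

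Algorithm 2 respects the observation structure. Elimination depends only on the common rewards. The timing and the length $L$ of audit $i$ can be computed by player $i$. Player $j\ge i$ needs only $\min\{f,j\}$ and $\min\{F,j\}$, which are determined by this timing and by alarms at depths at most $j$.

If the audits start, then $K$ and $N:=\sum_{a\ne a^\circ}\delta_a^{-2}$ are at most $T^{1/10}$. Hence $\delta_{\min}\ge T^{-1/20}$ and $P\le2mT^{1/20}$, and $m$ and $\Gamma$ are at most polylogarithmic in $T$. Reports occupy at most $Q=2mJM$ rounds. For $T$ above an absolute constant, it follows that
$$\pi:=\frac{3\Gamma N}{L_0}\le\frac{\delta_{\min}}{16m},\qquad2(P+Q+2)\le\theta L_0\delta_{\min},\qquad3\Gamma NM+Q+(M+1)L_0\le\sqrt T. \tag{1}$$
For smaller $T$, the players use the fallback from the start. By (S1), the audits assign probability at most $\pi$ per round, and at most $3\Gamma NM$ over the whole game.

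Call a maximal part of an epoch with constant $f$ a *segment*. An epoch has at most $m$ segments. Consider a segment of $n$ steps, a node $u\in\mathcal U_i$ of depth $f$, and a leaf $a\succeq u$. For the learner below $u$, we claim that
$$\Psi_{\rm initial}\le\theta LD_a(f),\qquad\sum_t\frac{X_u}{p_t(u)}\le\frac{n\varphi_u}{32m}+P. \tag{2}$$
The first bound follows from Theorem 3.1, since $\gamma\le\sqrt K$ and $1/\eta_v\le LD_a(f)/\kappa$ along the path to $a$. For the second, Cauchy-Schwarz at each depth gives
$$X_u\le\frac{2\kappa m}L\sum_{b\succeq u}\frac1{D_b(f)}\le\frac{2\kappa m}L\sum_{v\succeq u}\sqrt{K_vN_v}\le\frac{2\kappa m^2}LN_u\varphi_u ,$$
where $b$ ranges over leaves and $v$ over nodes. Now apply (S3) and $4\kappa m^2/\Gamma\le1/(32m)$.

**Theorem 3.2 (Joint pseudo-regret for adversarial rewards).** *Algorithm 2 satisfies $R(T)\le C\sqrt{KT\log K}$ for an absolute constant $C$.*

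*Proof.* Fix a leaf $a$. Elimination contributes at most $T^{1/10}+1$.

First consider the rounds in which a fallback runs at a prefix $w$ of $a$. There, $p_t(w)\ge1/2$ and $\ell_t(\emptyset)-\ell_t(w)\le1-p_t(w)$. The latter terms sum to at most $3\Gamma NM$. By Theorem 3.1, the terms $\ell_t(w)-\ell_t(a)$ contribute $O(\sqrt{K_wT\log K})$ in expectation. Each $w$ is used at most once, and $K_w$ at least doubles from one fallback to the next. The total is therefore $O(\sqrt{KT\log K})$.

Among the other rounds, reports contribute at most $Q$. If $a=a^\circ$, the rest contribute at most $3\Gamma NM$. If $a\in\mathcal U_i$, the rest are the epoch steps of audit $i$. In such a step, let $u$ be the prefix of $a$ of depth $f$, and put
$$\rho_t=-d_t(u)+X_u/p_t(u)+\Psi_t-\Psi_{t+1},$$
where $\Psi_{t+1}$ is evaluated before any restart. By Theorem 3.1, $\mathbb E_t\rho_t\ge\ell_t(\emptyset)-\ell_t(a)$. It thus suffices to bound $\sum_t\rho_t$ on every sample path.

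In a segment of $n$ steps, $u$ raises no alarm before the last step. Hence $\sum_td_t(u)\ge n\varphi_u/(16m)-\theta L\delta_u-2$. With (1) and (2), this gives
$$\sum_{\rm segment}\rho_t\le-\frac{nD_a(f)}{32m}+3\theta LD_a(f). \tag{3}$$
Define the credit $\Phi=LD_a(F)/(64m)$. The positive terms in (3) sum to at most $\Phi/2$ over an epoch. Let $\Phi^+$ be the credit after the epoch.

- If the epoch succeeds with final value $f$, the negative terms sum to at most $-LD_a(f)/(32m)=-\Phi^+$.
- If it fails with $L>L_0$, then $\Phi^+=\Phi/2$.

In both cases, the epoch contributes at most $\Phi-\Phi^+$. A failure with $L=L_0$ contributes at most $L_0$ and leaves $\Phi$ unchanged. An unfinished last epoch contributes at most $\Phi$. Telescoping gives $\sum_t\rho_t\le(M+1)L_0$, and (1) completes the proof. ∎

This proof does not assume that reports are received correctly. Their only role is to let the team recover from false alarms when the rewards are stochastic.

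**Theorem 3.3 (Joint pseudo-regret for stochastic rewards).** *There is an absolute constant $C$ such that, for $T\ge C(K/\Delta_{\min}^2)^{11}$, Algorithm 2 satisfies*
$$R(T)\le Cm^6\log K\cdot H\log T .$$

*Proof.* By Hoeffding's inequality, with probability at least $1-2T^{-3}$, every average in every phase $j$ is within $2^{-j-1}$ of its mean. On this event, elimination takes $O(K\log T/\Delta_{\min}^2)$ rounds, so it finishes in time. It costs $O(H\log T)$ and returns
$$a^\circ=a^\star,\qquad\delta_a\le\Delta_a\le6\delta_a .$$
Condition on such an outcome. Let $H_i$ be the sum of $1/\delta_a$ over the leaves in $\mathcal U_i$, so that $\sum_iH_i\le6H$.

We analyze a modified algorithm in which $F$ always stays equal to $m$, and an audit simply stops after $M$ epochs. It agrees with Algorithm 2 until an epoch succeeds with $f<m$ or an audit finishes $M$ epochs. The estimates for an epoch below are conditional on the past at its start.

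*Alarms.* Before the first alarm of an epoch, the conditional mean of $d_t(u)$ given the past is $g_t(u)-g_t(\emptyset)$. By (S2), $g_t(u)\ge G_u/4$ when $u$ is marked. Also, $g_t(\emptyset)\le\pi$ outside at most $Q$ rounds. The conditional means over an interval $I$ therefore sum to at least
$$\Big(\frac{|I|}{mk_u}-1\Big)\frac{G_u}4-|I|\pi-Q\ge\frac{|I|\varphi_u}{16m}-\frac{\theta L\delta_u}2 .$$
So a first alarm at $u$ requires the martingale of centered values $d_t(u)$ to reach $x=\theta L\delta_u/4$ in absolute value.

By (S1), the increments of this martingale are bounded by $b=2L\delta_u/\Gamma$. By (S3), its conditional variances sum to at most $\sum_t1/p_t(u)\le V:=3L^2\delta_u^2/\Gamma$. Freedman's (1975) inequality bounds the probability by
$$2\exp\Big(-\frac{x^2}{2V+2bx/3}\Big)\le2e^{-\theta^2\Gamma/112}\le2K^{-22}.$$
A union bound over the nodes shows that an epoch has an alarm with probability at most $K^{-3}$.

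*Reports.* Let $S$ be the running sum of a report. Its increments lie in an interval of length $2$.

If $f=m$, their conditional means are at most $\pi-\delta'/2$. By Hoeffding's lemma, $e^{\delta'S/2}$ is then a supermartingale. The report thus causes a failure with probability at most $e^{-3}$.

If $f<m$, the conditional means are at least $\Delta_{a'}-2\pi-\delta'/2\ge\Delta_{a'}/4$. By optional stopping, the plays of $a'$ cost at most $4(6/\delta'+1)\le28/\delta'$ in expectation. By the Azuma-Hoeffding inequality, the epoch succeeds with probability at most $e^{-J\delta'^2/128}\le T^{-2}$.

*Agreement of the two algorithms.* Each epoch fails with probability at most $K^{-3}+e^{-3}<1/15$. Finishing $M$ epochs requires at least $M/4$ failures, since otherwise $L\ge2^{M/2}>2T$. This has probability at most $e^{-2M(1/4-1/15)^2}\le T^{-2}$. The two algorithms therefore differ with probability at most $m(M+1)T^{-2}\le1/T$.

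*Cost of an epoch.* We split the probability assigned in an epoch of audit $i$ into three parts.

The first part is the surplus of nodes $v$ with $|v|\le f$. It is spent below $v$, where gaps are at most $6G_v$. As $v$ is marked at most $2L/(mk_v)$ times, the cost is at most
$$\frac{12\Gamma}m\sum_{v\in\mathcal U_i}\frac{N_vG_v}{k_v^2}\le\frac{12\Gamma}m\sum_{v\in\mathcal U_i}\frac{K_v}{G_v}\le12\Gamma H_i .$$

The second part is the remaining probability before the first alarm. It is at most $2\Gamma/(L\delta_a^2)$ per leaf and step, and costs at most $12\Gamma H_i$.

The third part is the remaining probability after an alarm. It is at most $3\Gamma N_u/L$ per step for each node $u$ of depth $f$. Apply Theorem 3.1 and (2) to a leaf $a\succeq u$ with $\delta_a=\delta_u$. Conditionally on the start of a segment, this gives $\mathbb E\sum_tg_t(u)\le7L\varphi_u$. The segment thus costs at most
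$$21\Gamma\sum_{u\in\mathcal U_i,\,|u|=f}\sqrt{K_uN_u}\le21\Gamma\sqrt KH_i .$$
There are at most $m$ such segments, and they occur with probability at most $K^{-3}$.

An epoch and its report therefore cost $O(\Gamma H_i+K^{-3}/\delta')$ in expectation. Summing over the $m$ audits, with at most $M$ epochs each, gives $O(M\Gamma H)$. ∎

For two players, the price is thus $O(\log K)$. We next show that it must grow with the number of players. In the proof, the adversary impersonates the followers by simulating them, an idea familiar from unauthenticated key agreement (Maurer, 1997). This forces bad conditional play at every depth. If that play is cheap, it must occur in rounds where a near-optimal leaf is rarely sampled, and a second adversary exploits those rounds.

**Theorem 3.4 (Lower bound on the price).** *There is an absolute constant $c>0$ with the following property. For all $m\ge2$ and all action sets, there is a Bernoulli instance with means in $[1/4,1/2]$ such that every family of strategies with adversarial pseudo-regret $O(T^\alpha)$, $0\le\alpha<1$, satisfies*
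$$\liminf_{T\to\infty}\frac{R(T)}{H\log T}\ge c(1-\alpha)\sqrt m$$
*on that instance.*

*Proof.* Let $x=c_0\sqrt m$, where $c_0$ is a small absolute constant. Let $\Delta>0$ be sufficiently small in terms of $x$, $m$ and $K$, so that all means used below lie in $[1/4,3/4]$.

*The instance.* Label one action of each player by $1$. For $0\le j\le m$, let $u_j$ be the all-ones node of depth $m-j$, and write $K_j=K_{u_j}$. Thus $K_0=1$ and $K_j\ge2K_{j-1}$.

One leaf that is not below $u_{m-1}$ is optimal, with mean $1/2$. The leaf $u_0$ has gap $\Delta$. Every other leaf that is below $u_j$ but not below $u_{j-1}$ has gap $mK_j\Delta$. Hence $H\le2/\Delta$.

Let $z_t(j)$ be the probability that the player moving at $u_j$ does not choose $1$. Put
$$y_t=\sum_{j=1}^{m-1}\sqrt{K_j}\,z_t(j)\le4\sqrt K .$$
The geometric growth of $K_j$ gives $y_t^2\le7\sum_{j<m}K_jz_t(j)$. Moreover, $p_t(u_0)\le p_t(u_j)$ and $g_t(u_j)\le\Delta+m\Delta\sum_{i=1}^jK_iz_t(i)$. Therefore
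$$p_t(u_0)y_t^2\le\frac{7g_t(\emptyset)}{m\Delta},\qquad\sum_{j=1}^{m-1}\frac{g_t(u_j)}{\sqrt{K_j}}\le3\Delta+4m\Delta y_t. \tag{4}$$
Throughout, $g_t$ is computed with the gaps of this instance, so (4) holds after every history.

Let $I_k=(2^k,2^{k+1}]$ and $C_k=\Delta\sum_{t\in I_k}g_t(\emptyset)$. Let $\mathcal K$ contain the integers $k$ with $T^{(1+\alpha)/2}\le2^k\le T/2$. For large $T$, we have $|\mathcal K|\ge\frac12(1-\alpha)\log T$. Since $R(T)\ge\sum_{k\in\mathcal K}\mathbb EC_k/\Delta$, it suffices to derive a contradiction, for large $T$, from
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb EC_k\le x. \tag{5}$$
The adversarial guarantee is $o(2^k)$ uniformly over $k\in\mathcal K$. When we say that an adversary *stops*, it makes all later rewards equal to $1/2$.

*Step 1: $y_t$ is typically small.* Put $Z_k=\sqrt{m/x}\,2^{-k}\sum_{t\in I_k}y_t$. Fix $k\in\mathcal K$ and $v\ge1$, and let $E=\{C_k\le vx,\ Z_k\ge v^3\}$.

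Consider an adversary that follows the instance, except that during $I_k$ it raises the mean of $u_0$ by
$$\xi_t=\frac\Delta7\sqrt{\frac m{vx}}\,y_t .$$
It stops after $I_k$, or just before a round that would take the partial sum of $C_k$ above $vx$. By (4), $\sum_tp_t(u_0)\xi_t^2\le1/7$ on every path.

Let $\mathbb P$ and $\mathbb P'$ be the laws of the history up to the stop, under the instance and under this adversary. Let $W=d\mathbb P/d\mathbb P'$. Under $\mathbb P$, the factor of $W$ from round $t$ has conditional mean at most $1+6p_t(u_0)\xi_t^2$. Hence $\mathbb EW\le e$, and Cauchy-Schwarz gives $\mathbb P(E)^2\le e\,\mathbb P'(E)$.

Cauchy-Schwarz also gives $\sum_tp_t(u_0)\xi_t\le2^{k/2}$. The pseudo-regret relative to $u_0$ is therefore at least
$$\mathbb E'\sum_t\xi_t-\Delta2^{k+1}-2^{k/2}\ \ge\ \mathbb P'(E)\frac{\Delta v^{5/2}2^k}7-\Delta2^{k+1}-2^{k/2}.$$
For large $T$, uniformly in $k$ and $v$, this forces $\mathbb P'(E)\le21v^{-5/2}$, and so $\mathbb P(E)\le8/v$. Markov's inequality for $C_k$ now gives
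$$\mathbb P(Z_k\ge v^3)\le\frac{8+\mathbb EC_k/x}v,\qquad\text{hence}\qquad\mathbb EZ_k^{1/6}\le9+\frac{\mathbb EC_k}x .$$

Let $\bar Z_k=\sqrt{m/x}\,2^{-k}\sum_{t\le2^{k+1}}y_t$. Apart from the term for $t=1$, this equals $\sum_{i\le k}2^{i-k}Z_i$. By subadditivity of the sixth root and (5), the average of $\mathbb E\bar Z_k^{1/6}$ over $\mathcal K$ is at most $10/(1-2^{-1/6})+o(1)\le100$. The $o(1)$ accounts for the rounds before the first block of $\mathcal K$, using the boundedness of $y_t$. Together with (5), this yields some $k\in\mathcal K$ with
$$\mathbb EC_k\le3x,\qquad\mathbb E\bar Z_k^{1/6}\le300. \tag{6}$$

*Step 2: every $u_j$ must look bad.* Fix this $k$ and some $1\le j\le m-1$. Put
$$S_j=\sum_{t\le2^{k+1}}g_t(u_j),\qquad\varepsilon=\frac\Delta{30}\sqrt{K_j/x}.$$
We claim that $\mathbb P(S_j>\varepsilon2^k/16)\ge1/2$. Suppose not.

Define a *forged* environment, in which the adversary runs virtual copies of the last $j$ players. In each round, for every node $u$ of depth $m-j$, it draws the virtual players' continuation from $u$. It then draws a Bernoulli reward with the mean of the resulting leaf, and assigns this reward to all leaves below $u$. After the round, it appends the real prefix, its virtual continuation, and the observed reward to a virtual history.

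The first $m-j$ players do not see the real actions of the last $j$ players. Consequently, the virtual history has exactly the law of the game on the stochastic instance. For the rest of this step, $g_t$ and $S_j$ are computed from the virtual history.

Every leaf below $u_j$ has gap at least $\Delta$. By (6), $u_j$ is thus played at most $3x/\Delta^2$ times during $I_k$ in expectation. So there is a leaf $b\succeq u_j$ whose number $n_b$ of real plays during $I_k$ has mean at most $3x/(\Delta^2K_j)$.

Define a *planted* environment in the same way, except that during $I_k$ the Bernoulli parameter for the real leaf $b$ is raised by $\varepsilon$. The Kullback-Leibler divergence of the forged law from the planted law, for the real and virtual histories together, is at most $6\varepsilon^2\mathbb En_b\le1/50$. The event
$$\{S_j\le\varepsilon2^k/16,\ n_b\le2^{k-1}\}$$
has forged probability at least $1/2-o(1)$. By Pinsker's inequality, its planted probability is at least $1/4$.

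Let the planting adversary stop after $I_k$, or once the partial sum of $S_j$ exceeds $\varepsilon2^k/16$. Before the stop, the conditional mean reward of $b$ is $1/2-g_t(u_j)+\varepsilon\mathbf 1\{t\in I_k\}$. That of the team is at most $1/2$, plus $\varepsilon$ times its probability of playing $b$ if $t\in I_k$. The pseudo-regret relative to $b$ is therefore at least
$$\tfrac14\varepsilon2^{k-1}-\varepsilon2^k/16-1=\varepsilon2^k/16-1 .$$
This contradicts the adversarial guarantee and proves the claim.

*Step 3: comparison.* By Step 2, with probability at least $1/3$, at least a quarter of the indices $j\le m-1$ satisfy $S_j/\sqrt{K_j}\ge\Delta2^k/(480\sqrt x)$. By (6), $\bar Z_k\le1200^6$ with probability at least $3/4$. These two events intersect. On their intersection, summing the second inequality in (4) over $t\le2^{k+1}$ gives
$$\frac m{3840\sqrt x}\le6+4\cdot1200^6\sqrt{mx}.$$
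With $x=c_0\sqrt m$, this is false for every $m\ge2$ once $c_0$ is small enough. ∎

Theorems 3.2-3.4 together give
$$c\sqrt m\ \le\ \Pi\ \le\ Cm^6\log K$$
for absolute constants $c,C>0$. For binary actions, $K=2^m$ and $\Pi=m^{\Theta(1)}$.

## 4 Conclusion

A leader-follower team loses nothing on stochastic rewards alone, and at most a factor $\sqrt{\log K}$ on adversarial rewards alone. When it must be ready for both, even a weak adversarial guarantee raises its stochastic pseudo-regret by a factor that grows with the number of players. This factor can be kept polylogarithmic in the number of joint actions.

We have not determined the exact exponent of $m$, or whether the factor $\log K$ is needed. Algorithm 2 uses the horizon, and its constants are far too large for practical use. The lower bound relies on an adaptive adversary. Rewards that combine several cliques of a DAG are not treated here.

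## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- R. Arora, T. Marinov and M. Mohri. Corralling stochastic bandit algorithms. AISTATS, 2021.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. JMLR, 2019.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
- W. Chang, M. Jafarnia-Jahromi and R. Jain. Online learning for cooperative multi-player multi-armed bandits. CDC, 2022.
- C. Dann, C.-Y. Wei and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
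- D. Feng, R. Parada, L. Jiang, S. Yi and W. Chang. Robust multi-agent bandits with heavy-tailed rewards and information asymmetry. arXiv:2608.10529, 2026.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.
- C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
- I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. MobiHoc, 2024.
- H. Kao, C.-Y. Wei and V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- U. Maurer. Information-theoretically secure secret-key agreement by NOT authenticated public discussion. EUROCRYPT, 1997.
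- J. Östman, A. Gattami and D. Gillblad. Decentralized online bandit optimization on directed graphs with regret bounds. arXiv:2301.11802, 2023.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.
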